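# ONE GRAPH FOR TWO: WHEN DYNAMICS CAN IMITATE SYNCHRONOUS INNOVATION DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion with correlated innovations carries a directed graph for its drift and an undirected graph for its innovation precision. We ask how much of the second can be manufactured by the first. Fix a directed graph $G$ and consider all smooth additive-noise diffusions with *independent* innovations whose drift respects $G$. We determine which additive-noise models this class approximates in total variation, at all observation gaps simultaneously. A model is approximated if and only if its drift respects the transitive closure of $G$ and its innovation covariance is a sum of positive semidefinite matrices, each supported on the descendants of one node. Thus a directed path can imitate every innovation covariance, and a directed cycle can imitate every model. The criterion is also the exact boundary of testability. When it holds, no test based on finitely many observations has power above its level. When it fails, a test at a sufficiently small fixed gap has exponentially small errors, uniformly over all null drifts.

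## 1 INTRODUCTION

Two recorded signals may move together because their innovations are correlated, or because directed interactions connect them between observations. CAST (Anonymous, 2026) separates these explanations with a dynamics graph and a synchronous graph, which it reads from two Jacobian blocks of a transition score. Its recovery guarantee requires the finite-gap bias to be smaller than the edge strengths. For a fixed linear system, that bias is $O(\Delta)$ at observation gap $\Delta$. One might therefore trust a synchronous edge that persists unchanged across a wide range of gaps.

Nonlinear dynamics can pass this check. Consider

$$\mathrm dX_1=\mathrm dW_1,\qquad \mathrm dX_j=\lambda\cos(\lambda X_1)\,\mathrm dt+\mathrm dW_j\quad(j=2,3),\tag{1}$$

with independent Brownian motions. This system has two dynamics edges and no synchronous edge. As $\lambda\to\infty$, shear dispersion (Taylor, 1953) turns it into a Brownian motion whose last two coordinates have correlation $2/3$. The limit has one synchronous edge and no dynamics edge.

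The example leaves the extent of the phenomenon open. Can a parent appear to share its innovation with its child? Can dependence pass through an observed intermediate node without leaving a trace there? Is there synchronous dependence that no mechanisms on a given graph can explain, even though every dependent pair has a common parent? The answer to each question is yes, and all three follow from one characterization.

**Contributions.** **(i)** For every directed graph, cyclic or acyclic, we determine exactly which two-layer models it can imitate with independent innovations. The criterion consists of a reachability check and a semidefinite program. **(ii)** We construct the imitators from three drift perturbations that respect the graph and converge in total variation. No latent variables are added. **(iii)** We show that the criterion separates models against which no valid test has power from models that can be detected at an exponential rate. We also show that self-dependence alone can rearrange the support of innovation precision.

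## 2 PRELIMINARIES

**Models and graphs.** A *model* $\mathsf m=(F,\Sigma)$ consists of a smooth, globally Lipschitz drift $F:\mathbb R^D\to\mathbb R^D$ and a matrix $\Sigma\succ0$. It defines

$$\mathrm dX_t=F(X_t)\,\mathrm dt+\Sigma^{1/2}\,\mathrm dW_t,\tag{2}$$

with transition density $p_t(x,y)$, semigroup $P_t$ and generator $\mathcal L=\frac12\operatorname{tr}(\Sigma\nabla^2)+F\cdot\nabla$. Following CAST, the *dynamics graph* contains $i\to j$, for $i\ne j$, when $\partial_iF_j\not\equiv0$. The *synchronous graph* is the off-diagonal support of $\Sigma^{-1}$. Neither graph records the dependence of $F_j$ on $x_j$.

A drift *respects* a directed graph $G$ if its dynamics graph is contained in $G$. The ancestor set $\mathrm{An}(j)$ and descendant set $\mathrm{De}(j)$ are taken in $G$ and include $j$. The transitive closure $G^+$ contains $i\to j$ whenever $i\in\mathrm{An}(j)\setminus\{j\}$. The class of purely dynamical explanations on $G$ is

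$$\mathcal I(G)=\{(F,\Sigma):F\text{ respects }G,\ \Sigma\text{ is diagonal}\}.$$

**Imitation.** For $R\ge1$, define

$$d_R(\mathsf m,\mathsf m')=\sup_{|x|\le R,\ 1/R\le\Delta\le R}\mathrm{TV}\big(p_\Delta(x,\cdot),p'_\Delta(x,\cdot)\big).\tag{3}$$

We write $\mathsf m_n\to\mathsf m$ if $d_R(\mathsf m_n,\mathsf m)\to0$ for every $R$. An overline on a class of models denotes its closure in this sense. Each $d_R$ is a pseudometric, so a limit of limits is again a limit. We say that $G$ *imitates* $\mathsf m$ if $\mathsf m\in\overline{\mathcal I(G)}$. One sequence must match the full transition law at every gap, which covers irregular sampling.

## 3 METHOD

We use three perturbations of a model $(F,\Sigma)$. Each adds a rapidly oscillating term to the drift and leaves the actual innovations unchanged. Appendix B proves the three propositions below.

### 3.1 Shears: from a common parent to added covariance

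A rapidly oscillating function of one coordinate acts on other coordinates as a new shared noise.

**Proposition 3.1 (Shear).** *Let $v\in\mathbb R^D$ have $v_r=0$, and put $q=\Sigma_{rr}$. As $\epsilon\to0$,*

$$\Big(F+\epsilon^{-1}\sqrt{q/2}\,\cos(x_r/\epsilon)\,v,\ \Sigma\Big)\ \to\ (F,\ \Sigma+vv^\top).$$

Equation (1) is the case $r=1$, $v=\sqrt2\,(0,1,1)^\top$. This perturbation can only add covariance, and it leaves row $r$ of $\Sigma$ unchanged.

### 3.2 Thin barriers: locking a node to its ancestors

To correlate node $j$ with an ancestor $r$, we let its drift resist changes in $x_j-cx_r$. Node $j$ then follows the fluctuations of $r$.

**Proposition 3.2 (Barrier).** *Let $\ell\in\mathbb R^D$ have $\ell_j=1$, let $\kappa\in(0,1]$, and put $q=\ell^\top\Sigma\ell$ and $T_\kappa=I-(1-\kappa)e_j\ell^\top$. The model*

$$\big(T_\kappa F,\ \ T_\kappa\Sigma T_\kappa^\top+\kappa(1-\kappa)\,q\,e_je_j^\top\big)\tag{4}$$

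*is a limit of models $\big(F+f(\ell^\top x)e_j,\ \Sigma\big)$ with $f$ smooth and periodic.*

Rescaling a fixed periodic potential gives (4) as a weak limit. However, the transition density then carries a periodic factor $\rho$, which a test could detect. The locking strength depends on the average of $1/\rho$, whereas the limiting total variation error is at most $\max\rho-1$. Thin, high barriers make the error arbitrarily small at any prescribed strength.

### 3.3 Relays: from a two-step path to a direct edge

An intermediate node $j$ can encode a signal $h$ in a ripple of relative size $\delta$ in its density. Its child $k$ can read the ripple with gain $1/\delta$.

**Proposition 3.3 (Relay).** *Let $j\ne k$ and $q=\Sigma_{jj}$. Let $g,h:\mathbb R^D\to\mathbb R$ be smooth and bounded with bounded gradients, and suppose $\partial_jh=0$. Set*

$$F_\delta=F+\delta^{-1}\big(-q\,h\sin(x_j/\delta^2)\,e_j+g\cos(x_j/\delta^2)\,e_k\big).\tag{5}$$

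*Then $(F_\delta,\Sigma)\to(F+gh\,e_k,\ \Sigma)$ as $\delta\to0$.*

When $h=h(x_i)$, the signal travels along $i\to j\to k$. In the limit, $i$ acts directly on $k$, and the drift and noise of $j$ are unchanged.

## 4 THEORY

We first show that these three operations account for everything a graph can imitate. We then draw the consequences for inference.

### 4.1 The closure of independent-innovation models

Define the *descendant cone*

$$\mathcal C(G)=\Big\{\sum_{k=1}^DS^k:\ S^k\succeq0,\ \ S^k_{ij}=0\text{ unless }i,j\in\mathrm{De}(k)\Big\}.\tag{6}$$

This convex cone is closed, since the trace of the sum bounds every summand. Cones of this form were introduced for static latent-variable models by Kela et al. (2020).

**Theorem 4.1 (What a dynamics graph can imitate).** *For every directed graph $G$,*

$$\overline{\mathcal I(G)}=\big\{(F,\Sigma):\ F\text{ respects }G^+\text{ and }\Sigma\in\mathcal C(G)\big\}.\tag{7}$$

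The construction has three stages. Relays replace $G$ by $G^+$. Barriers make the noise of each node an arbitrary linear combination of the noises of selected source ancestors. Shears supply the remaining covariance. For the converse, each coordinate is a function of independent inputs at its ancestors, and the constraints this imposes survive every limit. Appendices C and D give the two directions.

**Corollary 4.2 (Graphical criterion).** *Let $G'$ be a directed graph and $U$ an undirected graph. Then $G$ imitates every model whose two graphs are contained in $(G',U)$ if and only if $G'\subseteq G^+$ and the nodes of each connected component of $U$ have a common ancestor in $G$.*

In particular, $\mathcal I(G)$ is dense among all models exactly when $G$ is strongly connected. The covariance is unrestricted exactly when some node is an ancestor of all nodes.

### 4.2 From closure to testability

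A *finite design* observes finitely many independent trajectories, started from a law $\nu$, at finitely many fixed times. The times may be irregular and arbitrarily close together. A test has *level $\alpha$* over a class if it rejects with probability at most $\alpha$ under every model in that class.

**Theorem 4.3 (Testability dichotomy).** *Fix a graph $G$ and a model $\mathsf m$.*

*(a) If $\mathsf m$ satisfies both conditions in (7), then for every finite design, every test of level $\alpha$ over $\mathcal I(G)$ has power at most $\alpha$ at $\mathsf m$.*

*(b) Otherwise, let $\nu$ be a product law with positive density. For every sufficiently small $\Delta>0$ there are $c>0$ and tests based on $n\ge2$ independent pairs $(X_0,X_\Delta)$ that have level $e^{-cn}$ over $\mathcal I(G)$ and power at least $1-e^{-cn}$ at $\mathsf m$.*

The gap in (b) need only be small for $\mathsf m$. The null models may evolve arbitrarily fast. When $\Sigma\notin\mathcal C(G)$, the test uses a symmetric matrix $K$ that is positive semidefinite on every descendant set and has $\operatorname{tr}(K\Sigma)<0$. It checks the inequality

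$$\operatorname{tr}\big(K\operatorname{Cov}(Y)\big)\ge0,\tag{8}$$

where $Y$ is the standardized increment $Z_\Delta=(X_\Delta-X_0)/\sqrt\Delta$, clipped coordinatewise. Under the null, (8) holds at every gap with no bias term. Appendix D gives the proof.

### 4.3 Self-dependence and precision support

Barriers with $\ell=e_j$ use no dynamics edge. They cannot create covariance between independent coordinates, but they can change which entries of the precision vanish.

**Proposition 4.4 (Rearranging the synchronous graph).** *Let $E\succeq0$ be diagonal with $\Sigma-E\succ0$. Then $(F,\Sigma)$ is a limit of models with the same dynamics graph and with synchronous graph equal to the off-diagonal support of $(\Sigma-E)^{-1}$.*

Appendix C gives the proof. The argument for Theorem 4.3(a) applies to any class and any point of its closure, so it applies here too.

## 5 EXAMPLES

**Correlated pairs.** CAST's main generator correlates disjoint pairs of innovations. Such a covariance lies in $\mathcal C(G)$ exactly when the two members of each pair have a common ancestor, possibly one of themselves. At $D=5$ the generator uses a complete acyclic graph. After a smooth truncation of its quadratic mechanisms, each of these systems is therefore imitated by its own dynamics graph with no synchronous edges.

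**A threshold that pairwise ancestry misses.** Let $G$ have sinks $1,2,3$ and three sources, each feeding a different pair of sinks. This is the triangle of Kela et al. (2020). Consider a target whose drift respects $G$. Give its innovations unit variances, correlation $c\in[0,1)$ between any two sinks, and no other correlation.

Take $K=2I-\mathbf 1\mathbf 1^\top$ on the sinks and zero elsewhere. It is positive semidefinite on every descendant set, and $\operatorname{tr}(K\Sigma)=3-6c$. Conversely, the sink covariance equals

$$(1-2c)I+c\sum_{1\le i<j\le3}(e_i+e_j)(e_i+e_j)^\top.$$

Hence $G$ imitates the target exactly when $c\le1/2$. Above that value, synchronous dependence can be certified although every pair of sinks has a common parent.

**Precision chains.** CAST checks its precision semantics on three-node chains. A chain $1-2-3$ with unit variances has covariance

$$\Sigma=ww^\top+\operatorname{diag}(1-a^2,\,0,\,1-b^2),\qquad w=(a,1,b)^\top,\quad 0<|a|,|b|<1.$$

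Apply Proposition 4.4 to $\Sigma+\tau e_2e_2^\top$, with $\tau>0$ and $E=(1-b^2)e_3e_3^\top$. The difference is $ww^\top+\operatorname{diag}(1-a^2,\tau,0)$. Here the third variable determines the common factor, so the precision graph is $1-3-2$. Letting $\tau\to0$ shows that the edge $\{1,2\}$ cannot be certified, even if the dynamics graph is known to be empty.

**The curvature readout.** CAST differentiates the log-density of $\sqrt{\bar\alpha}Z_\Delta+\sqrt{1-\bar\alpha}\,\varepsilon$, where $\varepsilon$ is standard Gaussian and $0<\bar\alpha<1$. This density is positive, and it and its terminal derivatives are expectations of bounded functions of $Z_\Delta$. Along any imitating sequence, the exact curvature block therefore converges pointwise to that of the target, at every gap and every such noise level. Better score estimation does not remove the effect.

## 6 RELATED WORK

**Subsampling and continuous-time structure.** Coarse observation is known to create apparent direct and instantaneous relations (Granger, 1969; Breitung & Swanson, 2002). Danks & Plis (2013) describe how paths and common causes appear in an undersampled discrete-time graph, and Gong et al. (2015) study recovery in linear non-Gaussian models. In continuous time, Wang et al. (2024) learn structure under diagonal diffusion, and Mogensen & Hansen (2022) study Markov equivalence under correlated noise. CAST gives sufficient conditions for recovering both layers. Theorem 4.1 gives a necessary and sufficient condition, including the attainable numerical strengths, for imitating an entire family of transition laws. We know of no earlier characterization of this kind.

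**Homogenization.** The effective coefficients in Propositions 3.1 and 3.2 are instances of classical periodic homogenization (Taylor, 1953; Lifson & Jackson, 1962; Bensoussan et al., 1978). Pavliotis & Stuart (2007) show that suitably subsampled estimators recover the homogenized coefficients. Our proofs use the perturbed test functions of Kurtz (1973) and the standard passage from parabolic regularity to local limit theorems (Jikov et al., 1994). Iterating layered perturbations comes from the theory of composites (Milton, 2002), and the relay resembles the bracket terms produced by oscillating inputs in ODEs (Kurzweil & Jarník, 1987). The contribution here is to make these operations respect a graph, make them undetectable in total variation, and show that they exhaust the closure.

**Covariance constraints and hardness of testing.** Kela et al. (2020) prove the decomposition that we use for necessity and propose dual witnesses such as (8). Their converse realizes a covariance matrix using freely chosen latent vectors. Our converse must match whole transition laws, using only observed scalar nodes and constant independent noise. Theorem 4.3(a) has the form of the hardness theorem of Shah & Peters (2020) for conditional independence. The exchange of a leaf with its neighbor in Section 5 is the ambiguity found by Katiyar et al. (2019) for Gaussian trees with measurement noise. Here it arises with exact observations.

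## 7 DISCUSSION AND CONCLUSION

The two graphs are identified by infinitesimal moments, but evidence from finitely many observations depends on what is assumed about the drift. If $|F|\le M$, then $Z_\Delta$ lies within $M\sqrt\Delta$ of an $\mathcal N(0,\Sigma)$ variable. Imitation therefore needs large drifts, and our results are consistent with guarantees that assume small finite-gap bias. They show that such an assumption cannot in general be replaced by a check on the data.

Without it, the testable content of independent innovations on $G$, among the models (2), is exactly reachability and the descendant cone. Both depend on $G$ only through its transitive closure. Dependence outside the cone can be certified however fast the mechanisms are. Dependence inside it always has a purely dynamical explanation.

**Reproducibility Statement.** The paper contains no experiments. Appendix A states the two cited analytic results on which the constructions rest.

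# APPENDIX

## A From Generators to Total Variation

For a matrix field $\Omega$, write $(\operatorname{div}\Omega)_i=\sum_j\partial_j\Omega_{ij}$. We use two published results.

**Semigroup convergence** (Ethier & Kurtz, 1986, Theorems 8.2.5 and 1.6.1). Every model defines a Feller semigroup on $C_0(\mathbb R^D)$ whose generator has $C_c^\infty$ as a core. Consequently, condition (a) below implies $\sup_{t\le R}\|P^n_t\phi-P_t\phi\|_\infty\to0$ for all $\phi\in C_0$ and all $R$.

**Interior estimates** (Aronson & Serrin, 1967). Let $u\ge0$ solve $\partial_tu=\operatorname{div}(a\nabla u-\beta u)$ on a space-time cylinder. Suppose $|a|,|\beta|\le M$ and $v^\top av\ge|v|^2/M$ for all $v$, where $a$ need not be symmetric. Then $\sup_{Q^-}u\le C\inf_{Q^+}u$ for compact subcylinders with $Q^-$ strictly earlier than $Q^+$. On any compact subcylinder, a Hölder norm of $u$ is at most $C\sup u$. The constants and the exponent depend only on $D$, $M$ and the cylinders.

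**Lemma A.1 (Convergence criterion).** *Let $\mathsf m_n=(F_n,\Sigma_n)$ and $\mathsf m$ be models, with $\Sigma_n$ in a compact set of positive definite matrices. Assume:*

*(a) For every $\phi\in C_c^\infty$ there are $\phi_n\in C_c^\infty$ with $\phi_n\to\phi$ and $\mathcal L_n\phi_n\to\mathcal L\phi$ uniformly.*

*(b) There are smooth diffeomorphisms $\Phi_n$ of $\mathbb R^D$ with $\Phi_n-\mathrm{id}\to0$ uniformly and with $\nabla\Phi_n$ and $(\nabla\Phi_n)^{-1}$ uniformly bounded. Their Jacobians $\rho_n=\det\nabla\Phi_n$ satisfy $0<\rho_n\le1+\eta_n$, where $0\le\eta_n\to\eta$.*

*(c) There are smooth antisymmetric matrix fields $\Omega_n$ such that $\Omega_n$ and*

$$\beta_n=\rho_nF_n-\tfrac12\Sigma_n\nabla\rho_n-\operatorname{div}\Omega_n$$

*are bounded on every ball, uniformly in $n$.*

*Then $\limsup_nd_R(\mathsf m_n,\mathsf m)\le\eta$ for every $R$.*

*Proof.* We claim that if $(x_n,t_n)\to(x,t)$ with $t>0$, then

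$$\limsup_n\mathrm{TV}\big(p^n_{t_n}(x_n,\cdot),\,p\big)\le\eta,\qquad p:=p_t(x,\cdot).\tag{9}$$

Pass to a subsequence attaining the limsup, and put $u_n(s,y)=p^n_s(x_n,y)/\rho_n(y)$. Antisymmetry gives $\operatorname{div}\operatorname{div}(u_n\Omega_n)=0$, that is, $-\operatorname{div}(u_n\operatorname{div}\Omega_n)=\operatorname{div}(\Omega_n\nabla u_n)$. The Fokker–Planck equation therefore reads

$$\rho_n\partial_su_n=\operatorname{div}(a_n\nabla u_n-\beta_nu_n),\qquad a_n=\tfrac12\rho_n\Sigma_n+\Omega_n.$$

The function $\hat u_n(s,\cdot)=u_n(s,\cdot)\circ\Phi_n^{-1}$ is the probability density of $\Phi_n(X_s)$. Changing variables in the weak formulation gives $\partial_s\hat u_n=\operatorname{div}(\hat a_n\nabla\hat u_n-\hat\beta_n\hat u_n)$, where

$$\hat a_n\circ\Phi_n=\rho_n^{-1}\nabla\Phi_n\,a_n\nabla\Phi_n^\top,\qquad \hat\beta_n\circ\Phi_n=\rho_n^{-1}\nabla\Phi_n\,\beta_n.$$

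On every ball, these coefficients satisfy the hypotheses of the interior estimates uniformly in $n$. A probability density has infimum at most $1/|B|$ on a ball $B$. The Harnack inequality thus bounds $\hat u_n$ locally on $(0,\infty)\times\mathbb R^D$, uniformly in $n$, and the Hölder estimate gives equicontinuity. Along a further subsequence, $\hat u_n(t_n,\cdot)\to u$ locally uniformly.

For $\phi\in C_c$, semigroup convergence gives

$$\int\phi\,u=\lim_n\int(\phi\circ\Phi_n^{-1})\,\hat u_n(t_n,\cdot)=\lim_nP^n_{t_n}\phi(x_n)=P_t\phi(x).$$

Hence $u=p$. Since $\rho_n/(1+\eta_n)\le\min(\rho_n,1)$, at time $t_n$ we have

$$\int\min(\rho_nu_n,p)\ \ge\ \frac1{1+\eta_n}\int\rho_n\min(u_n,p)\ =\ \frac1{1+\eta_n}\int\min(\hat u_n,\,p\circ\Phi_n^{-1}).$$

By Fatou's lemma, the last integral has liminf at least $1$. The left side is one minus the distance in (9), so the limsup there is at most $1-(1+\eta)^{-1}\le\eta$.

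Applying (9) to the constant sequence $\mathsf m_n=\mathsf m$, with $\Phi_n=\mathrm{id}$ and $\Omega_n=0$, shows that $p_t(x,\cdot)$ is continuous in $(x,t)$ in total variation. Finally, choose near-maximizers in (3) and extract a convergent subsequence. The triangle inequality and (9) give the result. □

**Corollary A.2 (Continuity).** *If $F_n\to F$ locally uniformly and $\Sigma_n\to\Sigma$, and all pairs are models, then $(F_n,\Sigma_n)\to(F,\Sigma)$.*

*Proof.* Take $\phi_n=\phi$, $\Phi_n=\mathrm{id}$ and $\Omega_n=0$. □

## B Proofs for the Three Constructions

Functions of $\xi$ are smooth and $2\pi$-periodic. A prime denotes $\partial_\xi$, and $\langle\cdot\rangle$ denotes the average over a period. For a function of $(x,\xi)$, the operators $\nabla$ and $\mathcal L$ act on $x$ with $\xi$ held fixed, where $\mathcal L$ is the generator of the unperturbed model $(F,\Sigma)$. In conditions (b) and (c), all fields are regarded as functions of $x$ alone.

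**Lemma B.1 (Layered drifts).** *Let $\ell\neq0$ and $q=\ell^\top\Sigma\ell$. Suppose $\rho(\xi)>0$ and $b(\xi),\chi(\xi)\in\mathbb R^D$ satisfy*

$$\langle\rho\rangle=1,\qquad \ell^\top b=\frac{q\rho'}{2\rho},\qquad \frac q{2\rho}(\rho\chi')'=-b.$$

*Put $F_\epsilon=F+\epsilon^{-1}b(\ell^\top x/\epsilon)$, $T=I+\chi'\ell^\top$, and $\bar{\mathsf m}=\big(\langle\rho T\rangle F,\ \langle\rho\,T\Sigma T^\top\rangle\big)$. Then $\bar{\mathsf m}$ is a model, and for every $R$,*

$$\limsup_{\epsilon\to0}d_R\big((F_\epsilon,\Sigma),\bar{\mathsf m}\big)\le\max\rho-1.$$

*Proof.* If $T(\xi)^\top v=0$ for all $\xi$, then $v=\langle T\rangle^\top v=0$. Thus the averaged covariance is positive definite. Let $\bar{\mathcal L}$ be the generator of $\bar{\mathsf m}$. We verify Lemma A.1 with $\xi=\ell^\top x/\epsilon$.

On functions of $(x,\xi)$, the perturbed generator acts as $\mathcal L_\epsilon=\epsilon^{-2}\mathcal A+\epsilon^{-1}\mathcal B+\mathcal L$, where

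$$\mathcal A\psi=\frac q{2\rho}(\rho\psi')',\qquad \mathcal B\psi=b\cdot\nabla\psi+(\Sigma\ell)\cdot\nabla\psi'+(\ell^\top F)\psi'.$$

Given $\phi\in C_c^\infty$, let $\phi_1=\chi\cdot\nabla\phi$, so that $\mathcal A\phi_1+\mathcal B\phi=0$. Set

$$\psi=\mathcal L\phi+\mathcal B\phi_1=\mathcal L\phi+b^\top(\nabla^2\phi)\chi+(\Sigma\ell)^\top(\nabla^2\phi)\chi'+(\ell^\top F)\,\chi'\cdot\nabla\phi.$$

Integration by parts gives $\langle\rho\,b\chi^\top\rangle=\frac q2\langle\rho\,\chi'\chi'^\top\rangle$, and hence $\langle\rho\psi\rangle=\bar{\mathcal L}\phi$. Two integrations in $\xi$ therefore give a periodic solution of $\mathcal A\phi_2=\bar{\mathcal L}\phi-\psi$. Normalized by $\langle\phi_2\rangle=0$, it is smooth and compactly supported in $x$. The function $\phi_\epsilon=\phi+\epsilon\phi_1+\epsilon^2\phi_2$ satisfies $\mathcal L_\epsilon\phi_\epsilon=\bar{\mathcal L}\phi+O(\epsilon)$ uniformly. This proves (a).

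For (b), choose a periodic $\zeta$ with $\zeta'=\rho-1$ and put $\Phi_\epsilon(x)=x+\epsilon\zeta(\xi)\ell/|\ell|^2$. This map changes only the coordinate along $\ell$, with derivative $\rho(\xi)>0$. It is a diffeomorphism with Jacobian $\rho(\xi)$ and the required bounds.

For (c), let $\gamma=-\frac q2\rho\chi'-\frac12\rho\Sigma\ell$. Then $\gamma'=\rho b-\frac12\rho'\Sigma\ell$ and $\ell^\top\gamma'=0$. The bounded field $\Omega_\epsilon=(\gamma\ell^\top-\ell\gamma^\top)/|\ell|^2$ has $\operatorname{div}\Omega_\epsilon=\epsilon^{-1}\gamma'$. Thus $\beta_\epsilon=\rho F$, which is locally bounded uniformly in $\epsilon$. □

*Proof of Proposition 3.1.* Take $\ell=e_r$, $\rho=1$, $b=\sqrt{q/2}\,v\cos\xi$ and $\chi=\sqrt{2/q}\,v\cos\xi$. Then $\langle T\rangle=I$ and $\langle T\Sigma T^\top\rangle=\Sigma+q\langle\chi'\chi'^\top\rangle=\Sigma+vv^\top$. □

*Proof of Proposition 3.2.* Fix $\eta>0$. Choose a periodic $\theta$ with values in $[0,1]$, equal to $1$ on an interval, and with $\langle\theta\rangle\le\eta/(1+\eta)$. For $s\in[0,1)$, let

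$$\rho=\frac{1-s\theta}{1-s\langle\theta\rangle}.$$

Then $\langle\rho\rangle=1$ and $0<\rho\le1+\eta$. The average $\langle1/\rho\rangle$ is continuous in $s$, equals $1$ at $s=0$, and diverges as $s\to1$. Choose $s$ so that it equals $1/\kappa$.

Take $b=\frac{q\rho'}{2\rho}e_j$ and $\chi'=(\kappa/\rho-1)e_j$. The latter has mean zero, so $\chi$ is periodic and Lemma B.1 applies. Under the weight $\rho$, the function $\kappa/\rho$ has mean $\kappa$ and variance $\kappa-\kappa^2$. Hence $\bar{\mathsf m}$ is the model (4), whatever the value of $\eta$. The limiting error is at most $\eta$, which is arbitrary. □

*Proof of Proposition 3.3.* Put $\xi=x_j/\delta^2$ and $b(x,\xi)=-qh\sin\xi\,e_j+g\cos\xi\,e_k$. On functions of $(x,\xi)$, the perturbed generator is

$$\mathcal L_\delta=\delta^{-4}\tfrac q2\partial_\xi^2+\delta^{-3}b_j\partial_\xi+\delta^{-2}\big((\Sigma e_j)\cdot\nabla+F_j\big)\partial_\xi+\delta^{-1}b\cdot\nabla+\mathcal L.$$

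Given $\phi\in C_c^\infty$, let $\phi_3=\frac2q\,b\cdot\nabla\phi$, so that $\frac q2\phi_3''=-b\cdot\nabla\phi$. The function

$$\psi=b_j\phi_3'=2qh^2\sin\xi\cos\xi\,\partial_j\phi+2gh\sin^2\xi\,\partial_k\phi$$

has average $gh\,\partial_k\phi$. Let $\phi_4$ be the mean-zero periodic solution of $\frac q2\phi_4''=\langle\psi\rangle-\psi$. Then, uniformly,

$$\mathcal L_\delta(\phi+\delta^3\phi_3+\delta^4\phi_4)=\mathcal L\phi+gh\,\partial_k\phi+O(\delta).$$

This proves (a).

For (b), take $\Phi_\delta(x)=x+2\delta^3h\sin\xi\,e_j$. Its derivative is $I+O(\delta)$ uniformly, so it is a diffeomorphism for small $\delta$. Since $\partial_jh=0$, its Jacobian is $\rho_\delta=1+2\delta h\cos\xi$. Thus $\eta=0$.

For (c), let $\gamma=g\sin\xi\,e_k-h\cos\xi\,(\Sigma e_j-qe_j)$. On every ball,

$$\rho_\delta F_\delta-\tfrac12\Sigma\nabla\rho_\delta=\delta^{-1}(b+h\sin\xi\,\Sigma e_j)+O(1)=\delta^{-1}\gamma'+O(1).$$

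Because $\gamma_j=0$, the bounded field $\Omega_\delta=\delta(\gamma e_j^\top-e_j\gamma^\top)$ has divergence $\delta^{-1}\gamma'+O(\delta)$. Hence $\beta_\delta=O(1)$ on every ball, and Lemma A.1 applies. □

## C Constructing the Imitators

*Proof of sufficiency in Theorem 4.1.*

**Step 1: transitive closure.** We show that $\mathcal I(G^+)\subseteq\overline{\mathcal I(G)}$. The graph $G^+$ arises by repeatedly adding a missing edge $i\to k$ along a path $i\to j\to k$ with distinct nodes. It suffices to treat one such addition, $G'=G\cup\{i\to k\}$.

Let $\mathcal M_N$ consist of the models with diagonal covariance and drift

$$F+\sum_{m=1}^Nh_m(x_i)\,g_m(x)\,e_k.$$

Here $F$ respects $G$, each $g_m$ depends only on $x_k$ and the parents of $k$ in $G$, and all $g_m,h_m$ are smooth and bounded with bounded gradients. For $(g,h)=(g_N,h_N)$, the oscillating term in (5) respects $G$ and can be absorbed into $F$. Proposition 3.3 therefore gives $\mathcal M_N\subseteq\overline{\mathcal M_{N-1}}$. Since $\mathcal M_0=\mathcal I(G)$, every $\mathcal M_N$ lies in $\overline{\mathcal I(G)}$.

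Now take a model in $\mathcal I(G')$. Its $k$th drift component is a locally uniform limit of trigonometric polynomials, with growing periods, in the same variables. Each such polynomial is a finite sum of products $h_mg_m$ as above. Corollary A.2 completes the step.

**Step 2: operations on covariances.** Let $\mathcal S$ be the set of $\Sigma\succ0$ such that $(F,\Sigma)\in\overline{\mathcal I(G)}$ for *every* smooth Lipschitz $F$ respecting $G^+$. By Step 1, it contains all positive diagonal matrices. Let $\operatorname{cl}\mathcal S$ be its closure among symmetric matrices. By Corollary A.2, every positive definite element of $\operatorname{cl}\mathcal S$ belongs to $\mathcal S$.

If $v$ is supported on $\mathrm{De}(r)\setminus\{r\}$, the shear in Proposition 3.1 respects $G^+$. Thus $\mathcal S$, and by continuity $\operatorname{cl}\mathcal S$, is stable under

$$\Sigma\mapsto\Sigma+vv^\top.\tag{10}$$

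Next let $\ell$ be supported on $\mathrm{An}(j)$, with $\ell_j=1$. We have $T_\kappa^{-1}=I+\frac{1-\kappa}\kappa e_j\ell^\top$. If $F$ respects $G^+$, then $\ell^\top F$ depends only on coordinates in $\mathrm{An}(j)$. Hence $T_\kappa^{-1}F+f(\ell^\top x)e_j$ respects $G^+$ for every $f$. Proposition 3.2, applied to the drift $T_\kappa^{-1}F$, shows that $\mathcal S$ is stable under the covariance map in (4). That map is continuous, so it also preserves $\operatorname{cl}\mathcal S$. Letting $\kappa\to0$, we find that $\operatorname{cl}\mathcal S$ is stable under

$$\Sigma\mapsto(I-e_j\ell^\top)\,\Sigma\,(I-e_j\ell^\top)^\top.\tag{11}$$

**Step 3: reaching the cone.** Form a set $\mathcal R$ by choosing one node from each strongly connected component that has no incoming edge. Every descendant set lies in $\mathrm{De}(r)$ for some $r\in\mathcal R$, and $\mathrm{De}(r)\cap\mathcal R=\{r\}$.

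Let $\Sigma\in\mathcal C(G)$ be positive definite. Grouping summands, write $\Sigma=\sum_{r\in\mathcal R}S^r$ with $S^r\succeq0$ supported on $\mathrm{De}(r)$. Then $S^r_{rr}=\Sigma_{rr}>0$. Put $u^r=S^re_r/\Sigma_{rr}$. Taking a Schur complement gives

$$S^r=\Sigma_{rr}\,u^r(u^r)^\top+N^r,\qquad N^r\succeq0\ \text{ supported on }\mathrm{De}(r)\setminus\{r\}.$$

For $j\notin\mathcal R$, the vector $\ell^j=e_j-\sum_{r\in\mathcal R}u^r_je_r$ is supported on $\mathrm{An}(j)$. The matrix $I-e_j(\ell^j)^\top$ replaces $x_j$ by $\sum_ru^r_jx_r$ and fixes the other coordinates. The product of these matrices is therefore the map $x\mapsto\sum_rx_ru^r$.

Start from the diagonal part of $\Sigma$ and apply (11) for every $j\notin\mathcal R$. This yields $\sum_r\Sigma_{rr}u^r(u^r)^\top\in\operatorname{cl}\mathcal S$. Each $N^r$ is a finite sum of matrices $vv^\top$ allowed in (10). Adding them gives $\Sigma\in\operatorname{cl}\mathcal S$, and hence $\Sigma\in\mathcal S$. □

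*Proof of Proposition 4.4.* Put $\kappa_j=1-E_{jj}/\Sigma_{jj}\in(0,1]$, $\Gamma=\operatorname{diag}(\kappa_j)$ and $\Sigma^{(0)}=\Gamma^{-1}(\Sigma-E)\Gamma^{-1}$. The inverses of $\Sigma^{(0)}$ and $\Sigma-E$ have the same support.

Obtain $\Sigma^{(j)}$ from $\Sigma^{(j-1)}$ by the covariance map in (4), with $\ell=e_j$ and $\kappa=\kappa_j$. This multiplies every entry in row or column $j$, including the diagonal entry, once by $\kappa_j$. Hence $\Sigma^{(D)}=\Sigma$. Rescaling $F_j$ and adding a function of $x_j$ to it preserve the dynamics graph. By Proposition 3.2, every model with covariance $\Sigma^{(j)}$ is therefore a limit of models with the same dynamics graph and covariance $\Sigma^{(j-1)}$. Induction on $j$ finishes the proof. □

## D Testing and the Converse

The next lemma is the decomposition of Kela et al. (2020, Proposition 1), applied to Brownian inputs. We include its short proof.

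**Lemma D.1.** *Consider a model in $\mathcal I(G)$ with independent initial coordinates. If each $Y_j$ is a bounded function of the $j$th coordinate path, then $\operatorname{Cov}(Y)\in\mathcal C(G)$.*

*Proof.* The inputs $\omega_k=(X_{0,k},W_k)$ are independent. The coordinates in $\mathrm{An}(j)$ solve a closed Lipschitz SDE, so $Y_j$ is a function of $(\omega_k)_{k\in\mathrm{An}(j)}$. Let

$$M^k=\mathbb E[Y\mid\omega_1,\dots,\omega_k]-\mathbb E[Y\mid\omega_1,\dots,\omega_{k-1}].$$

By independence, $M^k_j=0$ unless $j\in\mathrm{De}(k)$. Orthogonality of martingale differences gives $\operatorname{Cov}(Y)=\sum_k\mathbb E[M^k(M^k)^\top]$. □

*Proof of Theorem 4.3(a).* By Appendix C, there are $\mathsf m_n\in\mathcal I(G)$ with $\mathsf m_n\to\mathsf m$. Consider one trajectory observed at $0=t_0<\dots<t_m$, with gaps $\Delta_l=t_l-t_{l-1}$. Successive maximal couplings bound the total variation distance between its two laws by

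$$\sum_{l=1}^m\mathbb E_{\mathsf m}\,\mathrm{TV}\big(p^n_{\Delta_l}(X_{t_{l-1}},\cdot),\,p_{\Delta_l}(X_{t_{l-1}},\cdot)\big).$$

This tends to zero by dominated convergence. The same holds for finitely many independent trajectories. The rejection probability under $\mathsf m$ is thus a limit of numbers that are at most $\alpha$. □

*Proof of Theorem 4.3(b).* For each small $\Delta$, we construct a bounded statistic $\Psi$ of at most two independent pairs. Its mean will be nonnegative throughout $\mathcal I(G)$ and negative under $\mathsf m=(F,\Sigma)$.

Suppose first that $\Sigma\notin\mathcal C(G)$. Separation from a closed convex cone gives a symmetric $K$ with $\operatorname{tr}(KS)\ge0$ on $\mathcal C(G)$ and $\operatorname{tr}(K\Sigma)<0$. Under $\mathsf m$,

$$Z_\Delta=\Delta^{-1/2}\int_0^\Delta F(X_s)\,\mathrm ds+\Delta^{-1/2}\Sigma^{1/2}W_\Delta$$

converges in law to $\mathcal N(0,\Sigma)$ as $\Delta\to0$. Let $Y$ be $Z_\Delta$ clipped coordinatewise at a sufficiently large fixed level. Then $\operatorname{tr}(K\operatorname{Cov}_{\mathsf m}Y)<0$ for all small $\Delta$. With an independent copy $\tilde Y$, take $\Psi=(Y-\tilde Y)^\top K(Y-\tilde Y)$. Its mean is $2\operatorname{tr}(K\operatorname{Cov}Y)$, which is nonnegative on $\mathcal I(G)$ by Lemma D.1.

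Suppose instead that $F$ does not respect $G^+$. Then some node $j$ and points $x,\tilde x$ that agree on $A=\mathrm{An}(j)$ satisfy $F_j(x)\ne F_j(\tilde x)$. Choose $\phi\in C_c^\infty(\mathbb R)$ with $\phi(s)=s$ near $x_j=\tilde x_j$. Put $f(y)=\mathbb E_{\mathsf m}[\phi(X_{\Delta,j})\mid X_0=y]$, a bounded continuous function. Dynkin's formula gives

$$\frac{f(x)-f(\tilde x)}\Delta\to F_j(x)-F_j(\tilde x)\ne0.$$

Let $w(y)=f(y)-\int f(y_A,z)\,\nu_{A^c}(\mathrm dz)$. For small $\Delta$, this bounded continuous function has $w(x)\ne w(\tilde x)$, so $\int w^2\,\mathrm d\nu>0$. It is orthogonal in $L^2(\nu)$ to all functions of $y_A$. Take $\Psi=-w(X_0)\phi(X_{\Delta,j})$. Under $\mathsf m$, its mean is $-\int w^2\,\mathrm d\nu$. Under any model in $\mathcal I(G)$, the conditional mean of $\phi(X_{\Delta,j})$ given $X_0$ depends only on $X_{0,A}$, so the mean is zero.

In either case, write $|\Psi|\le M$ and $\mathbb E_{\mathsf m}\Psi=-2\mu$ with $\mu>0$. Reject when the average of $\lfloor n/2\rfloor$ independent copies of $\Psi$ is below $-\mu$. Hoeffding's inequality bounds both errors by $\exp(-\lfloor n/2\rfloor\mu^2/(2M^2))$. □

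*Proof of necessity in Theorem 4.1.* The coupling argument for (a) applies to every $\mathsf m\in\overline{\mathcal I(G)}$. If either condition in (7) fails, the tests in (b) have power above their level for large $n$. Hence $\mathsf m\notin\overline{\mathcal I(G)}$. □

*Proof of Corollary 4.2.* If the precision is supported on $U$, the covariance is block diagonal over the components of $U$. When each component lies in a descendant set, these blocks give a decomposition as in (6). Theorem 4.1 then proves sufficiency.

For necessity, a linear drift with dynamics graph $G'$ shows that $G'\subseteq G^+$. Let $\Lambda$ be the Laplacian of $U$. By Theorem 4.1, $(\Lambda+\tau I)^{-1}\in\mathcal C(G)$ for all $\tau>0$. Since the cone is closed, it contains

$$\Pi=\lim_{\tau\to0}\tau(\Lambda+\tau I)^{-1}=\sum_C|C|^{-1}\mathbf 1_C\mathbf 1_C^\top,$$

where $C$ ranges over the components of $U$. Write $\Pi=\sum_kS^k$ as in (6). For $i,j\in C$, we have $\Pi(e_i-e_j)=0$. Positive semidefiniteness forces $S^k(e_i-e_j)=0$, and hence $S^k_{ii}=S^k_{jj}$, for every $k$. This common value is positive for some $k$, and then $C\subseteq\mathrm{De}(k)$. □

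## E Scope and Limitations

Imitation is approximation to arbitrary accuracy, and the imitator needed for a given accuracy depends on the design. We give no rate relating that accuracy to the size of its drift. The compared models share an initial law, and we make no claim about convergence of their stationary laws.

The imitators can be taken to be confining. Replace $F(x)$ by $-x+F(\tau(x))+\tau(x)$, where $\tau$ is a smooth coordinatewise truncation equal to the identity on a large cube. The new drift is $-x$ plus a bounded term and still respects $G$. Corollary A.2 applies as the cube grows.

Barriers and relays use nonlinear self-dependence, which the two-layer definitions allow. Shears need only additive mechanisms on edges. Narrower mechanism classes may have smaller closures.

Finally, Theorem 4.1 concerns imitators with independent innovations. Suppose their precision may instead be supported on a graph $U$. If every component of $U$ has a common ancestor in $G$, Corollary 4.2 shows that the closure is still (7). For other $U$, Proposition 4.4 shows that new precision supports can appear, and we do not determine the full closure.
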